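# CONSTRUCTING CACTUS REPRESENTATIONS FOR ALL CONNECTIVITY CLASSES OF AN UNDIRECTED NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the simultaneous construction of *cactus representations* at all levels of edge-connectivity in a connected, undirected network with $n$ vertices, $m$ edges and positive integer weights. The known constructions treat one set of vertices at a time, and need $\Theta(n)$ maximum flows in the worst case to cover all connectivity classes. We first show that a suitably chosen Gomory–Hu tree divides the problem among networks of total size $O(m)$ whose own Gomory–Hu trees are stars. We then give a deterministic algorithm that builds the cacti of all classes with $O(\log^3 n)$ computations of maximum flows and Gomory–Hu trees. For polynomially bounded weights it runs in $m^{1+o(1)}$ time. Its output has size $O(n)$. For any set $T$ of at least two vertices, the output yields in $O(|T|\log n)$ time a cactus for all partitions of $T$ by minimum $T$-cuts.

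## 1. Introduction

Let $N=(V,E,c)$ be a connected, undirected network with $n$ vertices, $m$ edges and positive integer edge weights $c$. Dinits, Karzanov and Lomonosov [10] showed that a cactus with $O(n)$ nodes describes all minimum cuts of $N$. Nagamochi and Kameda [21, Theorem 7.3] construct this cactus in the time of $O(n)$ maximum flow computations. Later algorithms take randomized near-linear time [18] and deterministic almost-linear time [16]. Recently, Sun [24] gave a deterministic $O(m)$ time algorithm (see also [12]). Thus the time for building this one cactus can no longer be improved.

This cactus, however, describes only the lowest level of connectivity. If $N$ has a very light pendant edge, it represents a single cut. Dinitz and Vainshtein [11] proved that every set $T\subseteq V$ of terminals has a cactus of its own (see [3] for a complete proof). It represents all partitions of $T$ made by the lightest cuts that divide $T$, and they construct it with $O(|T|)$ maximum flows. He, Huang and Saranurak [17] reduced the number of flows to polylogarithmic, by a Monte Carlo algorithm for one prescribed $T$.

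Here we consider all terminal sets at once. It suffices to build a cactus for each **connectivity class**, that is, each maximal set of pairwise $\tau$-edge-connected vertices, over all $\tau$. This hierarchy of cacti is not new; Baswana and Pandey [2] use it for sensitivity queries. Cacti of terminal sets also underlie the recent compact structures for all-pairs minimum cuts in [4, 5]. Our concern is the construction time. There may be $\Theta(n)$ classes, so applying [11] or [17] to each takes $\Omega(n)$ flows in the worst case. The all-pairs representation of Gusfield and Naor [14] also takes a linear number of flows. To our knowledge, no better bound was available for the hierarchy.

A Gomory–Hu tree [13], in contrast, can now be found deterministically in almost-linear time [1, 9]. But it keeps only one minimum cut for each pair of vertices. A uniformly weighted cycle and complete graph with equal weighted degrees share such a tree, although their cacti differ.

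We prove that all the cacti together cost only a polylogarithmic factor more than one tree and one flow (Theorem 7.2). For polynomially bounded weights, this gives a deterministic $m^{1+o(1)}$ time algorithm in place of $n\cdot m^{1+o(1)}$. Afterwards the cactus of any $T$ is available in $O(|T|\log n)$ time, without access to $N$ (Corollary 7.1). The cactus of [21] is the case $T=V$, and for that case alone [24] remains faster. As in [17], a cactus for $T$ records how $T$ is divided, and not where the other vertices lie.

The main new step finds the *largest* minimum cuts from Gomory–Hu trees of perturbed networks (Section 5). Several other ingredients are borrowed. We use the maximal isolating cuts of [17]. Isolating cuts, their use with small deterministic set families, and their repeated use on a shrinking terminal set come from Li and Panigrahi [19, 20]. Rooted Gomory–Hu trees with smallest cuts appear in [20]. Splitting along cuts and then recovering cycles by local tests follows Cunningham [8] and Chekuri and Xu [7]. Cacti are joined as in the union operation of [21].

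Section 2 gives definitions and the results we quote. Section 3 reduces the problem to star networks, and Section 4 outlines the algorithm. Sections 5 and 6 solve the problem for star networks, and Section 7 assembles the solution.

## 2. Preliminaries

### 2.1. Cuts and Classes

For $X\subseteq V$, let $f(X)$ be the total weight of the edges between $X$ and $V-X$. We call it the **weight** of $X$. The **degree** of a vertex is $d(v)=f(\{v\})$. All $X,Z\subseteq V$ satisfy

$$f(X\cap Z)+f(X\cup Z)\le f(X)+f(Z), \tag{2.1}$$

$$f(X-Z)+f(Z-X)\le f(X)+f(Z). \tag{2.2}$$

After a contraction we delete loops and merge parallel edges. Two sets **overlap** if they intersect and neither contains the other. A family with no overlapping pair is **laminar**, and we regard it as a forest under inclusion.

Let $T\subseteq V$ with $|T|\ge2$. A set $X$ is a **$T$-cut** if $\emptyset\ne X\cap T\ne T$. The least weight of a $T$-cut is $\lambda(T)$, and a $T$-cut of this weight is a **minimum $T$-cut**. We write $\lambda(u,v)$ for $\lambda(\{u,v\})$. A **$uv$-cut** is a set that contains $u$ but not $v$.

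For each $\tau$, the relation "$u=v$ or $\lambda(u,v)\ge\tau$" is an equivalence relation. A **class** is an equivalence class, for some $\tau$, with at least two vertices. The classes and the singletons form the **class tree**. The children of a class $S$ are its **blocks**, and $b(S)$ is their number. Distinct $u,v\in S$ lie in the same block exactly when $\lambda(u,v)>\lambda(S)$. Since $b(S)\ge2$, we have $\sum_S b(S)\le2n-2$.

**Lemma 2.1** *Let $S$ be the smallest class containing $T$. The minimum $T$-cuts are exactly the minimum $S$-cuts that are $T$-cuts.*

**Proof:** The set $T$ meets two blocks of $S$, so $\lambda(T)\le\lambda(S)$. Every $T$-cut is an $S$-cut, so equality holds and the claim follows. □

### 2.2. Cactus Representation for a Terminal Set

A **cactus** is a connected multigraph in which each edge lies on exactly one cycle. Cycles of length two are allowed. Its vertices are called **nodes**. Deleting two edges of one cycle divides the nodes into two parts, and we call this division a **cut** of the cactus. Put

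$$\mathcal P(T)=\{\{X\cap T,\;T-X\}\mid X\text{ is a minimum }T\text{-cut}\}.$$

**Definition 2.1** *A* **cactus representation for $T$** *is a cactus $\mathcal R$ with a mapping $\varphi$ from $T$ to its nodes, such that the partitions of $T$ induced through $\varphi$ by the cuts of $\mathcal R$ are exactly the members of $\mathcal P(T)$.* □

Such a representation always exists [11, 3]. For $T=V$, this is the notion used in [21].

### 2.3. Known Algorithms

A **cut tree** (Gomory–Hu tree) is a tree on $V$ in which deleting any edge $uv$ leaves the two sides of a minimum $uv$-cut. That edge is given the weight $\lambda(u,v)$. For any two vertices, a lightest edge on their tree path then defines a minimum cut between them [13].

Let $W$ be the largest weight in $N$. We write $M$ and $G$, both at least $m$, for bounds on the deterministic time to compute a maximum flow and a cut tree, respectively. These bounds refer to networks with $O(m)$ edges and integer weights at most $(mW)^{O(1)}$. Arithmetic on such integers has unit cost. Several flow problems with $O(m)$ edges in total count as one, since we may identify their sources and identify their sinks.

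If $W=n^{O(1)}$, then $M=m^{1+o(1)}$ by [6] and $G=m^{1+o(1)}$ by [1]. In this case [9, Theorem 5.1] also gives $G=M\log^{O(1)}n$.

We quote three more results.

**Lemma 2.2** [22] *From a maximum flow between $s$ and $t$, one obtains in linear time minimum $st$-cuts $D_1\subset\cdots\subset D_h$ with the following property. Every minimum $st$-cut $X$ satisfies $D_1\subseteq X\subseteq D_h$, and each $D_{i+1}-D_i$ is contained in $X$ or disjoint from $X$.* □

**Lemma 2.3** [17, Theorem 3.1 and Lemma 3.3] *Let $T$ be a terminal set in a connected network with $O(n)$ vertices and $O(m)$ edges. For $v\in T$, the sets $X$ of least weight subject to $X\cap T=\{v\}$ have a member $I_v$ that contains all of them. No vertex lies in three of the sets $I_v$, and all of these sets can be computed deterministically in $O(M\log n)$ time.* □

**Lemma 2.4** [23] *For $k\ge2$, one can construct deterministically, in $O(k\log k)$ time, $k$ words of length $\ell=O(\log k)$ over 16 letters such that any two agree in at most $\ell/8$ positions.* □

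The last lemma is the construction of linear codes at the Gilbert–Varshamov bound, with field size 16 and relative distance $7/8$.

## 3. Representing Minimum Cuts by Star Networks

This section shows that, for every class $S$, each member of $\mathcal P(S)$ can be found in a small network attached to one vertex of a cut tree.

### 3.1. Star Networks and Tight Sets

A connected network with a root $r$ and a nonempty set $U$ of other vertices is a **star network** if

$$f(X)\ge\max_{v\in X}d(v)\qquad\text{for all }\emptyset\ne X\subseteq U. \tag{3.1}$$

Equivalently, $\lambda(v,r)=d(v)$ for every $v\in U$. A set $X$ that attains equality in (3.1) is **tight**. All singletons in $U$ are tight. We fix an order of $U$ by nondecreasing degree and call the last vertex of $X$ its **top**.

**Lemma 3.1** *Let $X$ and $Z$ be tight.*

(i) *If $X\cap Z$ contains a vertex of degree $f(Z)$, then $X\cap Z$ and $X\cup Z$ are tight, with weights $f(Z)$ and $f(X)$, respectively.*

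(ii) *If $X-Z$ contains a vertex of degree $f(X)$ and $Z-X$ contains a vertex of degree $f(Z)$, then $X-Z$ is tight with weight $f(X)$.*

**Proof:** In (i), (3.1) gives $f(X\cap Z)\ge f(Z)$ and $f(X\cup Z)\ge f(X)$, and (2.1) makes both equalities. Part (ii) follows from (2.2) in the same way. □

Three operations produce new star networks.

- **Contracting some vertices into the root.** The new tight sets are the old ones that avoid these vertices.
- **Contracting a tight set $B$.** The new vertex has the degree of the top of $B$, and takes its name and its place in the order. The new tight sets correspond to the old ones that do not split $B$.
- **Identifying the roots of several star networks.** The weights of the parts of a set in different networks add up, so each tight set lies in one of the given networks.

For a degree value $\tau$, let $L_\tau=\{v\in U\mid d(v)=\tau\}$. The **trace** of a tight set $X$ of weight $\tau$ is $X\cap L_\tau$, and $\mathcal F_\tau$ denotes the family of these traces. By (3.1), the minimum $(L_\tau\cup\{r\})$-cuts that avoid $r$ are exactly the tight sets of weight $\tau$. Hence $\mathcal F_\tau$ consists of the sides of the partitions in $\mathcal P(L_\tau\cup\{r\})$ that avoid $r$.

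### 3.2. A Cut Tree with Smallest Cuts

Fix $\rho\in V$. In a tree on $V$ rooted at $\rho$, let $p(v)$ be the parent of $v$. Let $Z_v$ consist of $v$ and its descendants.

**Lemma 3.2** *In $O(G)$ time one can find a cut tree $\Gamma$ of $N$ such that, for every $v\neq\rho$, each proper subset of $Z_v$ containing $v$ is heavier than $Z_v$.*

**Proof:** Multiply all weights by $n$, and join $\rho$ to every other vertex by an additional edge of weight 1. A set $X$ that avoids $\rho$ now has weight $nf(X)+|X|$, where $|X|<n$. Take a cut tree of this network. Each $Z_v$ is then a minimum cut between $v$ and $p(v)$ in $N$. A proper subset containing $v$ with no larger weight in $N$ would be strictly lighter in the new network, which is impossible. □

The components of $\Gamma-x$ are the **branches** at $x$. Let $N_x$ be obtained from $N$ by contracting each branch at $x$, with $x$ as root. The branch containing a tree neighbor $y$ becomes a vertex $z_{xy}$ of degree $\lambda(x,y)$. Any cut between $z_{xy}$ and $x$ separates $y$ from $x$. Thus $N_x$ is a star network.

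**Lemma 3.3** *The networks $N_x$, $x\in V$, have $O(n)$ vertices and $O(m)$ edges in total. They can be built from $\Gamma$ in $O(m\log n)$ time.*

**Proof:** There are $2n-2$ branches in all. Consider an edge of $N_x$ that does not meet the branch containing $p(x)$. It arises only from edges of $N$ whose ends have lowest common ancestor $x$. We assign each edge of $N$ to this ancestor [15], and locate its ends among the branches by binary search on depth-first numbers.

The remaining edges of $N_x$ all meet the parent branch, so there is at most one for each other vertex of $N_x$. Their weights follow by subtraction from the known degrees. □

### 3.3. Locating the Minimum Cuts of a Class

Let $S$ be a class and $\tau=\lambda(S)$. Then $S$ is a component of the forest formed by the edges of $\Gamma$ of weight at least $\tau$. Its blocks are obtained by deleting the edges of weight $\tau$.

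**Lemma 3.4** *A partition of $S$ belongs to $\mathcal P(S)$ if and only if, for some $x\in S$, it is induced by the union of the branches in a tight set of weight $\tau$ in $N_x$.*

**Proof:** Such a tight set contains a vertex $z_{xy}$ of degree $\tau$. The union of its branches contains $y\in S$ but not $x$, so it is a minimum $S$-cut.

Conversely, let $X$ be a minimum $S$-cut, and let $s$ be the vertex of $S$ nearest to $\rho$. By taking the complement, we may assume $s\notin X$. Put $Y=X\cap S$. Among the vertices $x\notin X$ with $Y\subseteq Z_x$, choose the one farthest from $\rho$. Since $s$ is such a vertex, $x$ lies on the path from $s$ to a vertex of $Y$. Hence $x\in S$.

We first modify $X$ outside $Z_x$ so that it does not split the parent branch $O=V-Z_x$. Nothing is needed if $x=\rho$.

- If $p(x)\notin X$, then $X\cup Z_x$ separates $x$ from $p(x)$. By (2.1), $f(X\cap Z_x)\le\tau$. Replace $X$ by $X\cap Z_x$.
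- If $p(x)\in X$, then $p(x)\notin S$, and so $O\cap S=\emptyset$. The set $X\cap O$ separates $p(x)$ from $x$, so (2.1) gives $f(X\cup O)\le\tau$. Replace $X$ by $X\cup O$.

In both cases $X$ is still a minimum $S$-cut with $X\cap S=Y$.

Now let $y$ be a child of $x$. If $y\in X$, then $X\cup Z_y$ is an $S$-cut because it avoids $x$. Thus $f(X\cap Z_y)\le f(Z_y)$ by (2.1), and Lemma 3.2 gives $Z_y\subseteq X$. If $y\notin X$, then $Y\not\subseteq Z_y$ by the choice of $x$, so $X-Z_y$ is an $S$-cut. Thus $f(Z_y-X)\le f(Z_y)$ by (2.2), and Lemma 3.2 gives $Z_y\cap X=\emptyset$.

Therefore $X$ is a union of branches at $x$. One of them meets $S$ and so has degree at least $\tau$. By (3.1), $X$ is tight in $N_x$. □

## 4. Algorithm Outline

By Lemma 3.4, our task is to represent $\mathcal F_\tau$ for every network $N_x$ and every degree value $\tau$. One star network may have $\Theta(n)$ degree values, and a tight set may need many vertices of smaller degree. We therefore handle all values together, in three steps.

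1. We give a procedure that finds the inclusion-maximal tight sets of a star network (Section 5).
2. Calling it in a recursion of logarithmic depth, we obtain one laminar family of tight sets. For every $\tau$, its traces form a maximal laminar subfamily of $\mathcal F_\tau$ (Section 6.1).
3. We recover the remaining traces, which come from cycles of the cacti, by flow problems of total size $O(m)$ (Section 6.2).

In Sections 5 and 6, the given star networks have $O(n)$ vertices and $O(m)$ edges in total.

## 5. Maximal Tight Sets

Let $H$ be a star network. For $v\in U$, let $K_v$ be the union of all minimum $vr$-cuts. By Lemma 3.1(i), $K_v$ is tight with weight $d(v)$, and

$$u\in K_v\quad\text{implies}\quad K_u\subseteq K_v. \tag{5.1}$$

A maximal tight set with top $v$ equals $K_v$.

### 5.1. Perturbed Cut Trees

We keep a set $Q\subseteq U$ of candidates. Let $I_v$, $v\in Q$, be the sets of Lemma 2.3 for the terminals $Q\cup\{r\}$. Since $\{v\}$ is a minimum $vr$-cut, $I_v$ is the largest minimum $vr$-cut that contains no other candidate. We call $v$ **settled** if $I_v=K_v$.

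The following experiment detects unsettled candidates. A **trial** with a subset $Q'\subseteq Q$ marks every edge that has an end in some $I_u$ with $u\in Q'$. Let $C$ be the total weight of $H$. The trial multiplies the marked weights by $C+2$ and the others by $C+1$. It then computes a cut tree of the resulting network and roots it at $r$.

For $v\in Q$, let $X_v$ be the subtree below a lightest edge on the path from $v$ to $r$. The sets $X_v$ form a laminar family. Each $X_v$ is a minimum $vr$-cut of $H$, and among these cuts it has the least marked weight on its boundary. We say that $v$ **succeeds** if $X_v$ contains another candidate.

Assign distinct words from Lemma 2.4 to the vertices of $U$. For each position $i$ and letter $\alpha$, we run a trial with the candidates whose $i$-th letter is $\alpha$. This makes $16\ell$ trials.

**Lemma 5.1** *A settled candidate succeeds in no trial. An unsettled candidate succeeds in at least $\ell/2$ trials.*

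**Proof:** The first claim follows from $X_v\subseteq K_v$.

Let $v$ be unsettled, and put $D=K_v-I_v\neq\emptyset$. Since $f(K_v)=f(I_v)$, the edges from $D$ to $I_v$ have the same total weight as those from $D$ to the outside of $K_v$. These two weights add up to $f(D)>0$. Hence some edge $e$ leaves $K_v$ and has no end in $I_v$.

By Lemma 2.3, at most four candidates $u$ have an end of $e$ in $I_u$, and none of them is $v$. In at least $\ell/2$ positions, the word of $v$ differs from all their words. Each such position gives a trial in which $v\in Q'$ and $e$ is unmarked.

In such a trial, the marked weight on the boundary of $K_v$ is less than $d(v)$. A minimum $vr$-cut containing no other candidate lies in $I_v$, so its whole boundary, of weight $d(v)$, is marked. Therefore $X_v$ contains another candidate. □

### 5.2. Reducing the Candidates

```
Algorithm MAXIMAL {Input: a star network. Output: its maximal tight sets.}
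begin
  Q := U;
  while Q is nonempty do
    begin
      Compute I_v for all v in Q, and run the 16ℓ trials;
      List (v, I_v) for each v in Q that succeeded in no trial;
      Choose a trial with the most successes;
      for each maximal set X among the sets X_v of this trial do
        keep one v with X_v = X, and discard the other candidates in X;
      Remove the listed and the discarded vertices from Q
    end;
  Output each listed set I_v such that v lies in no other listed set
end.
```

**Lemma 5.2** *MAXIMAL finds all maximal tight sets in $O((M+G)\log^2n)$ time.*

**Proof:** By Lemma 5.1, each listed set $I_v$ equals $K_v$. We claim that every maximal tight set is either listed or equal to $K_v$ for some $v\in Q$. This holds at the start. If $u$ is discarded in favor of $v$, then $u\in X_v\subseteq K_v$, so $K_u\subseteq K_v$ by (5.1). Moreover, $v$ has succeeded and therefore stays in $Q$. The claim is preserved, and in the end all maximal tight sets are listed.

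The listed sets are distinct. Indeed, if $u$ is listed no later than $v\neq u$, then $v$ is a candidate at that time, so $v\notin I_u$. By (5.1), the last step thus selects exactly the maximal sets.

By Lemma 5.1, at least $1/32$ of the unsettled candidates succeed in the chosen trial. Each of them lies in a maximal set $X$ with at least two candidates, and at least half of the candidates in such an $X$ are discarded. The number discarded is therefore at least $1/64$ of the number unsettled. All settled candidates are removed as well, so each iteration removes at least $|Q|/65$ vertices.

There are thus $O(\log n)$ iterations. Each takes $O(M\log n)$ time for Lemma 2.3 and $O(G\log n)$ time for the trials, since the sets $X_v$ are handled as subtrees in linear time. The listed sets have total size $O(n\log n)$, which bounds the cost of the last step. □

## 6. Cactus Representations for a Star Network

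### 6.1. A Laminar Family of Tight Sets

An **instance** $(H,A)$ consists of a star network and a nonempty final segment $A$ of its order, such that every tight set with at least two vertices has its top in $A$. We begin with $A=U$.

```
Algorithm SPLIT(H, A)
begin
  if A = {v} then record the chain of minimum vr-cuts of Lemma 2.2
  else
    begin
      A' := the last ⌈|A|/2⌉ vertices of A;
      Contract A' into r in a copy of H, and find the maximal
        tight sets F_1, ..., F_q of the copy;
      for j = 1, ..., q do
        begin
          B_j := F_j − (F_1 ∪ ... ∪ F_{j−1});  record B_j;
          if |B_j| ≥ 2 then SPLIT(H_j, A ∩ B_j), where H_j is H
            with all vertices outside B_j contracted into r
        end;
      SPLIT(H_0, A'), where H_0 is H with each B_j contracted
    end
end.
```

Each recorded set stands for a set of vertices of the initial star network, obtained by undoing the contractions. Let $\mathcal M$ consist of these sets and all singletons in $U$.

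**Lemma 6.1** *Every call of SPLIT is made on an instance, and $\mathcal M$ is a laminar family of tight sets. The forests $\mathcal M$ of all given star networks can be computed in $O((M+G)\log^3n)$ total time.*

**Proof:** Let $a_j$ be the top of $F_j$. By (5.1) and maximality, $a_j\notin F_i$ for $i\ne j$. Repeated use of Lemma 3.1(ii) shows that $B_j$ is tight with top $a_j$. The sets $B_j$ partition $U-A'$.

If $|B_j|\ge2$, then $a_j\in A$, and $(H_j,A\cap B_j)$ inherits the instance condition. A tight set of $H_0$ that avoids $A'$ expands to a subset of some $F_j$. It contains no $a_i$ with $i\neq j$, so it is the single vertex $a_j$ of $H_0$. Hence $(H_0,A')$ is an instance too.

The sets recorded in $H_j$ lie in $B_j$, and those recorded in $H_0$ split no $B_j$. This proves laminarity. The forest is assembled by placing the result for $H_j$ at the leaf $a_j$ of the result for $H_0$.

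The recursion has depth $O(\log n)$, since $|A|$ drops to at most $\lceil|A|/2\rceil$. The values $|U|-1$ of the subinstances of a call add up to the value $|U|-1$ of that call, and each subinstance has $|U|\ge2$. Thus each depth has $O(n)$ vertices. An edge that does not meet the root remains such an edge in at most one subinstance. Each instance has at most $|U|$ edges at its root. Thus each depth has $O(m)$ edges.

At each depth, we identify the roots of all the copies and call MAXIMAL once. One further flow computation serves all calls with $|A|=1$ at that depth. Lemma 5.2 now gives the time bound. □

Let $\mathcal L_\tau$ be the family of traces of the members of $\mathcal M$ of weight $\tau$.

**Lemma 6.2** *For every degree value $\tau$, the family $\mathcal L_\tau$ is a maximal laminar subfamily of $\mathcal F_\tau$.*

**Proof:** Let $Y\in\mathcal F_\tau$ overlap no member of $\mathcal L_\tau$. Say that an instance *realizes* $Y$ if it has a tight set $X$ of weight $\tau$ whose expansion has trace $Y$. This trace depends only on the vertices of degree $\tau$ in $X$, because a vertex of smaller degree expands to a set disjoint from $L_\tau$.

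The initial instance realizes $Y$. We show that if $(H,A)$ realizes $Y$ by $X$, then either $Y\in\mathcal L_\tau$ or a subinstance realizes $Y$.

*Case 1: $|A|\ge2$ and $X\cap A'=\emptyset$.* Take the least $j$ such that $F_j$ contains a vertex of $X$ of degree $\tau$. By Lemma 3.1(i), $F_j\cup X$ is tight, so $X\subseteq F_j$ by maximality. For $i<j$, the set $F_i$ contains no vertex of $X$ of degree $\tau$, and $a_i\notin X$. By Lemma 3.1(ii), we may remove $F_1,\dots,F_{j-1}$ from $X$ in turn. Hence $X\cap B_j$ is tight with the same weight and trace. If $|B_j|=1$, then $Y\in\mathcal L_\tau$. Otherwise $H_j$ realizes $Y$.

*Case 2: $|A|\ge2$ and $X\cap A'\neq\emptyset$.* The top $t$ of $X$ lies in $A'$ and in $Y$. For each $j$, replace $X$ by $X\cup B_j$ if $a_j\in X$, and by $X-B_j$ otherwise. By Lemma 3.1, $X$ remains tight with weight $\tau$.

Since $a_j$ precedes $t$, we have $f(B_j)\le\tau$. If $f(B_j)<\tau$, the trace does not change. If $f(B_j)=\tau$, the trace of $B_j$ contains $a_j$, avoids $t$, and does not overlap $Y$. It is therefore contained in $Y$ when $a_j\in X$, and disjoint from $Y$ when $a_j\notin X$. Again the trace does not change. Thus $H_0$ realizes $Y$.

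*Case 3: $A=\{v\}$.* If $X$ is a single vertex, its expansion belongs to $\mathcal M$. Otherwise $X$ is a minimum $vr$-cut. The traces of the recorded sets $D_1,\dots,D_h$ contain $v$, so each is comparable with $Y$. Let $i$ be the largest index such that the trace of $D_i$ lies in $Y$; it exists because $D_1\subseteq X$.

If $i=h$, this trace equals $Y$, since $X\subseteq D_h$. If $i<h$, the trace of $D_{i+1}$ properly contains $Y$. Then $D_{i+1}-D_i$ is not contained in $X$, so it is disjoint from $X$ by Lemma 2.2. Again $Y$ is the trace of $D_i$. □

### 6.2. Recovering the Cycles

Fix $\tau$. A member of $\mathcal F_\tau$ is **strong** if it overlaps no other member, and **weak** otherwise. By Lemma 6.2, all strong members belong to $\mathcal L_\tau$.

For the analysis, take any cactus representation for $L_\tau\cup\{r\}$. Deleting the edges of one cycle divides the terminals into nonempty sets $J_0,J_1,\dots,J_q$ in cyclic order, with $r\in J_0$. The cuts on this cycle give the **intervals** $J_i\cup\cdots\cup J_j$, $1\le i\le j\le q$. If $q\ge3$, we call $(J_1,\dots,J_q)$ a **ring**.

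Sets given by different cycles do not overlap. Hence the weak members are exactly the intervals of rings that comprise at least two, but not all, of $J_1,\dots,J_q$. A weak member is overlapped only by intervals of its own ring.

**Lemma 6.3** *A set $Y\in\mathcal L_\tau$ is weak if and only if* (i) *and* (ii) *hold.*

(i) *In $\mathcal L_\tau$, the set $Y$ has exactly two children $Y_1,Y_2$, and it has a parent $P$ with exactly two children $Y,Y_3$.*

(ii) *$Y_1\cup Y_3$ or $Y_2\cup Y_3$ belongs to $\mathcal F_\tau$.*

*In this case $Y_1,Y_2,Y_3$ and $P$ are intervals of the ring of $Y$. Moreover, $Y_i\cup Y_3\in\mathcal F_\tau$ holds only for the child $Y_i$ that is next to $Y_3$ in the ring.*

**Proof:** Both sets in (ii) overlap $Y$, so the conditions are sufficient.

Consider a ring. Its sets $J_i$ and their union are strong. Let a member of $\mathcal F_\tau$ contain some $J_i$ and lie in this union. It is then a union of sets of the ring. It is even an interval, since otherwise it would overlap a weak set $J_k\cup J_{k+1}$ without being an interval of that ring.

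Hence an interval in $\mathcal L_\tau$ that comprises at least two sets is partitioned into intervals by its children. There are exactly two children, since otherwise the union of two adjacent ones could be added to $\mathcal L_\tau$, contrary to Lemma 6.2. Applying this to a weak $Y$ and to its parent gives (i). Exactly one of the two unions in (ii) is an interval, which gives the remaining claims. □

**Lemma 6.4** *Given the forests $\mathcal M$, the two memberships in Lemma 6.3*(ii) *can be decided for all star networks, all $\tau$, and all $Y$ satisfying Lemma 6.3*(i), *in $O(M+m\log n)$ total time.*

**Proof:** The weights of tight sets are nondecreasing under inclusion. Hence the members of $\mathcal M$ with weight $\tau$ and a given trace $Y$ form a path in the forest, from a smallest set $Y^-$ to a largest set $Y^+$. One traversal finds these paths and all the forests $\mathcal L_\tau$.

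Let $Y$ satisfy (i), and consider the path $Y^-,\dots,Y^+,P^-$ in $\mathcal M$. The children of its members that are not on the path partition $P^-$. These *parts* are $Y_1^+,Y_2^+,Y_3^+$ and some sets of weight less than $\tau$. Form a test network by contracting each part, and contracting the outside of $P^-$ into $r$.

We claim that $Y_1\cup Y_3\in\mathcal F_\tau$ if and only if the minimum cut between $\{Y_1^+,Y_3^+\}$ and $\{Y_2^+,r\}$ in the test network has weight $\tau$. A cut of this weight expands to a tight set with the required trace. Conversely, let $X$ be tight with weight $\tau$ and trace $Y_1\cup Y_3$. Replace $X$ by $X\cap P^-$. Then add each part whose top is in $X$, and remove each other part. By Lemma 3.1, these steps preserve tightness and weight. The result is a union of parts that includes $Y_1^+$ and $Y_3^+$ but not $Y_2^+$. Since no cut of this form is lighter than $\tau$, the claim follows. The test for $Y_2\cup Y_3$ is symmetric.

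A member of $\mathcal M$ lies on at most three test paths: the path for its own trace, and those for two children of that trace. An edge joins two parts only if the smallest member containing both its ends is on the path. Hence the test networks have $O(n)$ vertices and $O(m)$ edges in total. They are built as in Lemma 3.3, by lowest common ancestors and binary search, with the weights at $r$ obtained by subtraction. □

**Theorem 6.5** *Given star networks with $O(n)$ vertices and $O(m)$ edges in total, one can construct, for each network and each of its degree values $\tau$, a cactus representation of size $O(|L_\tau|)$ for $L_\tau\cup\{r\}$. The total time is $O((M+G)\log^3n)$.*

**Proof:** Lemmas 6.1–6.4 provide $\mathcal L_\tau$ and identify its weak members. By Lemma 6.3 and its proof, a strong set is the union of a ring exactly when it has a weak child.

To recover that ring, write the two children of the strong set in either order. Then, from the top down, replace each weak $Y$ by its two children. Place on the side of $Y_3$ the child whose union with $Y_3$ belongs to $\mathcal F_\tau$. By Lemma 6.3, the result is $(J_1,\dots,J_q)$ or its reverse.

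Create a node $x_r$, and a node $x_Y$ for each strong $Y$. If $Y$ is the union of a ring, add the cycle $x_Y,x_{J_1},\dots,x_{J_q}$. Otherwise join $x_Y$ to the node of each child by a 2-cycle. Join $x_r$ to the node of each maximal member of $\mathcal L_\tau$, which is strong, by a 2-cycle. Map $r$ to $x_r$ and each $v\in L_\tau$ to $x_{\{v\}}$.

The cuts of this cactus give exactly the strong sets and the intervals of rings, that is, $\mathcal F_\tau$. The size and the remaining work are $O(|\mathcal L_\tau|)=O(|L_\tau|)$. □

## 7. Cactus Representations for All Classes

### 7.1. Joining the Representations

Let $S$ be a class and $\tau=\lambda(S)$. For each $x\in S$ incident to a tree edge of weight $\tau$, let $(\mathcal R_x,\varphi_x)$ be the representation that Theorem 6.5 gives for $N_x$ and $\tau$. We form $\mathcal R_S$ as follows.

1. Create one node for each block of $S$, and map the vertices of the block to it.
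2. For each such $x$, identify $\varphi_x(x)$ with the node of the block of $x$.
3. For each tree edge $xy$ of weight $\tau$ in $S$, identify $\varphi_x(z_{xy})$ with $\varphi_y(z_{yx})$.

**Lemma 7.1** *The result is a cactus representation for $S$ with $O(b(S))$ nodes and edges.*

**Proof:** The blocks and the $b(S)-1$ tree edges of weight $\tau$ form a tree. The cacti $\mathcal R_x$ are therefore joined at single nodes in a tree pattern. Thus $\mathcal R_S$ is a cactus whose cycles are those of the $\mathcal R_x$. The sets $L_\tau$ involved have $2(b(S)-1)$ elements in total, which gives the size bound.

Fix $x$. The image of a vertex of $S$ in a branch $z_{xy}$ of degree $\tau$ is attached to $\mathcal R_x$ through $\varphi_x(z_{xy})$. The image of every other vertex of $S$ is attached through $\varphi_x(x)$. A tight set of weight $\tau$ in $N_x$ contains no branch of larger degree, and the branches of smaller degree do not meet $S$.

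The cuts on the cycles of $\mathcal R_x$ therefore induce the same partitions of $S$ as the tight sets of weight $\tau$ in $N_x$. For the other vertices $x\in S$, the network $N_x$ has no such tight set. Lemma 3.4 completes the proof. □

### 7.2. Complete Algorithm

```
Algorithm ALLCACTI {Input: a connected network N with positive integer weights.
  Output: the class tree and a cactus representation for every class.}
begin
  Compute the cut tree Γ of Lemma 3.2 and the star networks N_x;
  Run SPLIT on all N_x together, one depth at a time;
  Perform the tests of Lemma 6.4 and build the cacti of Theorem 6.5;
  Compute the class tree from Γ;
  for each class S do form R_S as in Section 7.1
end.
```

**Theorem 7.2** *Let $N$ be a connected, undirected network with positive integer weights. Algorithm ALLCACTI deterministically computes cactus representations for all classes of $N$ in $O((M+G)\log^3n)$ time, where $M$ and $G$ are the times for one maximum flow and one cut tree defined in Section 2.3. With each mapping stored once per block, the output occupies $O(n)$ words.*

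**Proof:** Correctness follows from Theorem 6.5 and Lemma 7.1. By Lemmas 3.2 and 3.3 and Theorem 6.5, the first three steps meet the time bound.

To obtain the class tree, we merge components along the edges of $\Gamma$ in decreasing order of weight, treating equal weights together. This takes $O(n\log n)$ time and also identifies the blocks containing the ends of each tree edge. The time for the last step and the size of the output are $O(\sum_Sb(S))=O(n)$. □

For $S=V$, the cycle-type normal form of [21] can be obtained by the $O(n)$ time simplification used in Lemma 7.2 of that paper. We conclude with arbitrary terminal sets.

**Corollary 7.1** *For a connected, undirected network with positive integer weights at most $n^{O(1)}$, a structure of $O(n)$ words with the following property can be built deterministically in $m^{1+o(1)}$ time. Given any $T\subseteq V$ with $|T|\ge2$, it returns $\lambda(T)$ and a cactus representation for $T$ of size $O(|T|)$ in $O(|T|\log n)$ time.*

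**Proof:** The construction time follows from Theorem 7.2 and [1, 6]. The queries are treated in the Appendix. □

If [9] is used in place of [1], the construction time for these weights is $M\log^{O(1)}n$.

## Appendix. Queries in Corollary 7.1

For each class $S$, store $\lambda(S)$ and a tree $\Theta_S$. The vertices of $\Theta_S$ are the nodes and the cycles of $\mathcal R_S$, and each node is adjacent to the cycles through it. Store also the position of each node on each of its cycles. Root these trees and the class tree, number their vertices in depth-first order, and prepare them for lowest common ancestor queries [15]. This takes $O(n)$ time and space.

Given $T$, its lowest common ancestor in the class tree is the smallest class $S$ containing $T$. Binary search among the children of $S$ gives the block of each terminal, and hence its node in $\mathcal R_S$. Mark these nodes. By Lemma 2.1, $\lambda(T)=\lambda(S)$, and $\mathcal P(T)$ consists of the partitions of $T$ into two nonempty parts induced by cuts of $\mathcal R_S$.

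Let $\Theta$ be the smallest subtree of $\Theta_S$ containing the marked nodes. A cut on a cycle divides $T$ exactly when the cycle belongs to $\Theta$ and the cut divides its neighbors in $\Theta$. The partition of $T$ depends only on how those neighbors are divided.

Call a vertex of $\Theta$ *essential* if it is marked, has degree at least three, or is adjacent to a cycle of degree at least three. All leaves are marked, so there are $O(|T|)$ essential vertices. We build a cactus on the essential nodes in two steps.

- For each cycle of degree at least three, connect its neighbors in $\Theta$ by a cycle in their original cyclic order.
- For each path of $\Theta$ between two essential nodes that has no essential inner vertex, connect its ends by a 2-cycle.

Each path in the second step passes through at least one cycle, and all its cycles give the same partition of $T$. Hence the new cactus represents exactly $\mathcal P(T)$.

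We need not traverse $\Theta$. Sorting the marked nodes by depth-first number and taking the lowest common ancestors of consecutive ones gives $\Theta$ with its unmarked vertices of degree two suppressed. The neighbor of a cycle along a suppressed path is its parent, or is found by binary search among its children. The stored positions give the cyclic orders. The total time is $O(|T|\log n)$. □
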